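# Colorful Graphlets: A Short Proof of Concentration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Color coding estimates graphlet counts from the graphlets that a random coloring makes colorful. Bressan, Chierichetti, Kumar, Leucci, and Panconesi showed that, for any $s$ of the $g$ graphlets of size $k$ in a graph, the number of colorful ones has relative error above $\epsilon$ with probability $e^{-\Omega(\epsilon^2 s^{1-1/k}/g^{1-2/k})}$. We give a short proof of this theorem, at full strength and with an explicit constant. Once the nodes are sorted by a suitable weight, two elementary counts bound every step of the martingale that reveals their colors. The only result we quote is the Azuma–Hoeffding inequality.

## 1. INTRODUCTION

The frequencies of *graphlets*, the small connected induced subgraphs of a network, are a standard summary of its local structure. Exact counts are expensive, so in large graphs they are estimated. One successful method rests on color coding [1]. Each node gets one of $k$ colors at random, and samples are drawn only from the $k$-node graphlets whose colors are all different.

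Are these graphlets representative of the whole population? Bressan et al. [4, Theorem 3] showed that they are, for every sufficiently large family of graphlets. Their proof reveals the colors one node at a time and applies Azuma's inequality. Most of the effort goes into bounding the number of graphlets through two given nodes [4, Lemma 9]. This takes a two-sided comparison between graphlets of consecutive sizes, an induction on the size using convexity, and a case analysis of the ways to cut a graphlet in two. The martingale steps are then divided into two ranges, which are estimated separately and balanced.

**Our contributions.** We keep the martingale of [4] and replace its analysis. We give each node a weight and sort the nodes by it. A heavy node causes a small step because it shares few graphlets with heavier nodes. A light node causes a small step because it lies in few graphlets of the family. When these two bounds are multiplied, with suitable powers, the weight cancels and leaves one bound for all steps. The proof uses graphlets of size $k$ only, and it needs no induction, no cutting of graphlets, and no threshold to optimize.

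The weight also settles a point left open in [4, Section 3.2.1]. There the nodes are sorted by how many graphlets *of the family* contain them, but one estimate needs them sorted by how many graphlets contain them *overall*. These orders can differ. Our weight controls both quantities at once.

## 2. PRELIMINARIES

Throughout, $k\ge 3$ and $G$ is a connected simple graph on $n\ge k$ nodes. We write $\deg(v)$ for the degree of $v$ and $\Delta$ for the maximum degree. Constants in asymptotic notation depend only on $k$.

**Graphlets.** We identify a *graphlet* with a set of $k$ nodes that induces a connected subgraph. Let $\mathcal V_k(G)$ be the set of graphlets and let $g=|\mathcal V_k(G)|$. Since $G$ is connected, every node lies in at least one graphlet.

**Colorings.** A *random coloring* gives the nodes independent uniform colors $X_v\in\{1,\dots,k\}$. A graphlet is *colorful* if its nodes get distinct colors. This event has probability $p=k!/k^k$. By the symmetry of the colors, it still has probability $p$ given the color of any one node.

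**Martingales.** The Azuma–Hoeffding inequality [2, 9] states the following. Let $Z_0,\dots,Z_n$ be a martingale with $|Z_i-Z_{i-1}|\le c_i$, where the $c_i$ are constants with $\sum_i c_i^2\le B$. Then, for every $t>0$, each of the events $Z_n-Z_0>t$ and $Z_n-Z_0<-t$ has probability at most $e^{-t^2/(2B)}$.

## 3. CONCENTRATION VIA NODE WEIGHTS

The following is Theorem 3 of [4], with its constant made explicit.

**THEOREM 1.** *Let $\mathcal S\subseteq\mathcal V_k(G)$ have size $s\ge1$. Let $Z_{\mathcal S}$ be the number of its members that are colorful under a random coloring, and let $\mu_{\mathcal S}=\mathbb E[Z_{\mathcal S}]=ps$. Then for every $\epsilon>0$,*

$$\Pr\big[\,|Z_{\mathcal S}-\mu_{\mathcal S}|>\epsilon\mu_{\mathcal S}\,\big]\le 2\exp\!\Big(-a_k\,\epsilon^2\,\frac{s^{1-1/k}}{g^{1-2/k}}\Big),\qquad a_k=\frac{p^2}{4k^{2k-2}}.$$

*Each one-sided tail satisfies the same bound without the factor $2$.*

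The factor $2$ also arises in [4, Equation 1], and is absorbed there into the $\Omega(\cdot)$. Indeed, $2e^{-x}\le e^{-x/2}$ once $x\ge 2\ln 2$. The asymptotic statement has to be read in this way, since the probability equals $1$ when $\mu_{\mathcal S}$ is not an integer and $\epsilon$ is small enough.

We prove the theorem in Section 3.1, which does not depend on the next two statements. The first is the case $s=g$.

**COROLLARY 2.** *The total number $Z$ of colorful graphlets satisfies $\Pr[\,|Z-pg|>\epsilon pg\,]\le 2e^{-a_k\epsilon^2g^{1/k}}$ for every $\epsilon>0$.*

For fixed $\epsilon<1$, the exponent in Theorem 1 has the right order. In [4] this is shown with a clique for $s=g$ and with a star for $s=\Theta(g^{(k-2)/(k-1)})$. A clique of stars covers the range in between as well.

**THEOREM 3.** *For all integers $\ell\ge2$ and $d\ge\max(\ell,k)$, there are $G$ and $\mathcal S$ with $g=\Theta(\ell d^{k-1})$ and $s=\Theta(\ell^2d^{k-2})$ such that $\Pr[Z_{\mathcal S}=0]\ge e^{-O(s^{1-1/k}/g^{1-2/k})}$.*

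PROOF. Attach $d$ new leaves to each node of an $\ell$-clique, and let $\mathcal S$ consist of the graphlets with at least two clique nodes. Every graphlet meets the clique, and exactly $\binom{\ell}{h}\binom{hd}{k-h}$ graphlets have $h\ge1$ clique nodes. As $\ell\le d$, the terms $h=1$ and $h=2$ give the orders of $g$ and $s$, respectively. Hence $s^{1-1/k}/g^{1-2/k}=\Theta(\ell)$. The clique is monochromatic with probability $k^{1-\ell}$, and in that case $Z_{\mathcal S}=0$. □

### 3.1 Proof of Theorem 1

We reveal the colors in a fixed order, bound each step of the resulting martingale by a count of graphlets, and then find an order that makes all these counts small.

Given a numbering $1,\dots,n$ of the nodes, let

$$c_i=\big|\{H\in\mathcal S:\ i\in H,\ \min H<i\}\big|.$$

Each member of $\mathcal S$ is counted $k-1$ times, so $\sum_i c_i\le ks$.

Consider the martingale $Z_i=\mathbb E[Z_{\mathcal S}\mid X_1,\dots,X_i]$, which runs from $Z_0=\mu_{\mathcal S}$ to $Z_n=Z_{\mathcal S}$. It is the sum, over $H\in\mathcal S$, of the conditional probability that $H$ is colorful. Revealing $X_i$ does not change this probability if $i\notin H$. Nor does it if $i=\min H$, since the probability is then $p$ both before and after. Each of the other $c_i$ terms changes by at most $1$. Therefore $|Z_i-Z_{i-1}|\le c_i$.

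Put $A=2k^{2k-3}$. Lemma 4 below gives a numbering with $c_i\le A\,s^{1/k}g^{1-2/k}$ for all $i$. For that numbering,

$$\sum_i c_i^2\le\Big(\max_i c_i\Big)\sum_i c_i\le kA\,s^{1+1/k}g^{1-2/k}.\tag{1}$$

The Azuma–Hoeffding inequality with $t=\epsilon ps$ now gives Theorem 1, since $p^2/(2kA)=a_k$. Only the numbering remains to be found.

**LEMMA 4.** *The nodes can be numbered so that $c_i\le A\,s^{1/k}g^{1-2/k}$ for every $i$.*

PROOF. Let $g(v)$ be the number of graphlets containing $v$, and let $s(v)$ be the number of these that belong to $\mathcal S$. Define the weight $w_v>0$ by

$$w_v^{\,k-1}=g(v)+\frac gs\,s(v).$$

Every graphlet has $k$ nodes, so $\sum_v w_v^{\,k-1}=2kg$. Number the nodes so that $w_1\ge\dots\ge w_n$.

We first note that $\deg(v)\le kw_v$. If $\deg(v)\le k$, this holds because $g(v)\ge1$. Otherwise, $v$ forms a graphlet with any $k-1$ of its neighbors, so

$$w_v^{\,k-1}\ge g(v)\ge\binom{\deg(v)}{k-1}\ge\Big(\frac{\deg(v)}{k}\Big)^{k-1}.$$

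Now fix $j<i$, and consider a graphlet $H$ with $i\in H$ and $\min H=j$. Since $H$ is connected, it can be built from $\{j,i\}$ by adding $k-2$ nodes one at a time, each adjacent to a node already present. At each step there are fewer than $k$ nodes present. All of them are numbered $j$ or higher, and so have degree at most $kw_j$. Each step thus offers at most $k^2w_j$ choices, and there are at most $(k^2w_j)^{k-2}$ such graphlets. Summing over $j<i$ and using $w_i\le w_j$, we get

$$c_i\,w_i\le k^{2k-4}\sum_{j<i}w_j^{\,k-1}\le Ag.\tag{2}$$

On the other hand, the definition of the weight gives

$$c_i\le s(i)\le\frac sg\,w_i^{\,k-1}.\tag{3}$$

Multiplying (3) by $c_i^{\,k-1}$ and applying (2),

$$c_i^{\,k}\le\frac sg\,(c_iw_i)^{k-1}\le A^{k-1}s\,g^{k-2}.$$

Since $A\ge1$, taking $k$th roots proves the lemma. □

The bound for repeated colorings [4, Corollary 8] follows too. Reveal $\lambda$ independent colorings one after another and count the colorful members of $\mathcal S$ in all of them. Both $t$ and the bound (1) are multiplied by $\lambda$. The average count therefore satisfies Theorem 1 with the exponent multiplied by $\lambda$.

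## 4. RELATED WORK

Color coding is due to Alon, Yuster, and Zwick [1]. From Bressan et al. [4] we take the theorem, the martingale, the idea of revealing first the nodes that lie in many graphlets, and the observation that the first node of a graphlet contributes nothing. Our comparison is with that conference paper. We have not seen the proof in its journal version [5], from which [6, 7] quote an additive bound with exponent $\Omega(\epsilon^2g^{1/k})$.

The counting tools in Lemma 4 are known. Counting connected sets by growing them is standard. It appears in [4, Lemma 11], and [7] uses the bound $(k-1)!\,\Delta^{k-2}$ on the number of graphlets through two nodes. Bressan [3] samples graphlets by ordering the nodes by degree and grouping the graphlets by their first node, whose degree then takes the place of $\Delta$. Inequalities (2) and (3) follow the pattern of a folklore argument from triangle listing (see [8, 10]): in a graph with $m$ edges sorted by decreasing degree, each node has at most $\sqrt{2m}$ earlier neighbors. What we add is the combined weight, and the resulting uniform bound on the martingale steps.

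Bressan, Leucci, and Panconesi state a bound with exponent $\Omega(\epsilon^2s/\Delta^{k-2})$ for the family of all induced copies of one graph (Theorem 3 in the arXiv versions of both [6] and [7]). Its derivation in [7] takes a few lines. As $\Delta=O(g^{1/(k-1)})$, it might seem to offer another short route to Theorem 1 for such families. However, that bound cannot hold as stated. For the $k$-cliques of $K_n$ and $\epsilon=1/2$ it gives probability $e^{-\Omega(n^2)}$, whereas with probability $k^{1-n}$ all nodes get the same color and no graphlet is colorful. The derivation treats graphlets that share at most one node as independent, which in general is true only pairwise.

## 5. CONCLUSIONS

The concentration of colorful graphlets follows from the Azuma–Hoeffding inequality and one ordering lemma. That lemma rests on two facts: a node of large degree is the center of many stars, and nodes of small degree span few connected sets. For fixed $\epsilon<1$, the dependence on $s$ and $g$ is optimal by Theorem 3. We have not optimized the constant $a_k=k^{-O(k)}$, and finding its best order would help in judging the bound on graphs of realistic size.
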